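\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[left=2.5cm,top=3cm,bottom=3cm,right=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\begin{document}

\begin{center}\Large
A CORRECTION AND A SHORT CONVERGENCE PROOF FOR A\\
HYBRID ALGORITHM FOR EQUILIBRIUM, VARIATIONAL\\
INEQUALITY AND FIXED POINT PROBLEMS
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\subsection*{\normalsize ABSTRACT}
Agha Ibiam, Madu, Ofoedu, Onyi and Zegeye stated a strong convergence theorem for a hybrid algorithm that combines generalized equilibrium problems, relatively nonexpansive mappings and inverse strongly monotone mappings in a Banach space. An example in the plane shows that the theorem is false as printed. It becomes true, under the original hypotheses on the space, the mappings and the parameters, when the monotone mapping in each equilibrium step is evaluated at the new point. It is also true for the printed algorithm whenever its steps are defined and satisfy one inequality that the original proof takes for granted. We prove both statements by one short argument, in which the three-point identity replaces the usual convexity inequalities and resolvent lemmas.

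\medskip\noindent
2020 \textit{Mathematics Subject Classification}: 47H05, 47H09, 47J20, 47J25.

\medskip\noindent
\textbf{KEYWORDS}: Shrinking projection method, three-point identity, generalized equilibrium problem, relatively nonexpansive mapping, inverse strongly monotone mapping.

\subsection*{\normalsize INTRODUCTION}
Throughout, $E$ is a uniformly convex and uniformly smooth real Banach space, $E^*$ is its dual, and $C\subset E$ is nonempty, closed and convex. The normalized duality mapping $J$ is determined by $\ip{x}{Jx}=\|x\|^2=\|Jx\|^2$. In such a space it is a norm-continuous, strictly monotone bijection of $E$ onto $E^*$, and it is the derivative of $\frac12\|\cdot\|^2$. Alber's functional \cite{alber}
\[
\phi(x,y)=\|x\|^2-2\ip{x}{Jy}+\|y\|^2
\]
is therefore continuous, and $\phi(x,y)\ge(\|x\|-\|y\|)^2\ge0$.

A mapping $B$ from a subset of $E$ into $E^*$ is \emph{monotone} if $\ip{x-y}{Bx-By}\ge0$ on its domain. It is \emph{$\gamma$-inverse strongly monotone}, where $\gamma>0$, if $\ip{x-y}{Bx-By}\ge\gamma\|Bx-By\|^2$. The latter condition implies Lipschitz continuity. A mapping $T:C\to C$ with nonempty fixed point set $F(T)$ is \emph{relatively nonexpansive} if
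\begin{equation}\label{rel}
\phi(p,Tx)\le\phi(p,x)\qquad(p\in F(T),\ x\in C)
\end{equation}
and $F(T)$ contains every weak limit of a sequence $\{x_n\}\subset C$ with $x_n-Tx_n\to0$. The second requirement will not be used.

The \emph{generalized equilibrium problem} for $f:C\times C\to\R$ and $B$ has the solution set
\[
GEP(f,B)=\{u\in C: f(u,y)+\ip{y-u}{Bu}\ge0\ \text{ for all }y\in C\}.
\]
The case $f=0$ is the variational inequality, and we write $VI(B,C)=GEP(0,B)$. The customary assumptions on $f$ are that, for $x,y,z\in C$,
\begin{itemize}
\item[(A1)] $f(x,x)=0$;
\item[(A2)] $f(x,y)+f(y,x)\le0$;
\item[(A3)] $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
\item[(A4)] $f(x,\cdot)$ is convex and lower semicontinuous.
\end{itemize}

The shrinking projection method is due to Takahashi, Takeuchi and Kubota \cite{ttk}. Takahashi and Zembayashi \cite{tz} applied it in Banach spaces to one equilibrium problem and one relatively nonexpansive mapping. General treatments for families of mappings were given by Kimura and Takahashi \cite{kimtak} and by Aoyama, Kohsaka and Takahashi \cite{akt}. Iiduka and Takahashi \cite{it} studied the projected gradient step for an inverse strongly monotone mapping $A$ under the restriction
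\begin{equation}\label{extra}
\|Ax\|\le\|Ax-Ap\|\qquad(x\in C,\ p\in VI(A,C)).
\end{equation}
Hybrid methods that do without it were obtained by Kimura and Nakajo \cite{kn} and Nakajo \cite{nakajo}. Schemes that treat all three kinds of problem together include those of Anh and Hieu \cite{ah} and, recently, Uba \cite{uba}.

Our subject is the scheme of Agha Ibiam, Madu, Ofoedu, Onyi and Zegeye and its convergence theorem \cite[Theorem 1]{source}. That statement cannot be proved literally, because it is false (Example \ref{counter}). Our aim is a short proof of the corrected statement, with no added hypothesis on the data. The same proof covers the printed scheme whenever the inequality on which \cite{source} relies does hold. Two observations make it short. First, an average taken in $E^*$ satisfies an exact identity whose remainder terms are the quantities that must tend to zero, so no convexity inequality is needed. Second, the gradient step is an equilibrium step with $f=0$, so it needs no separate analysis.

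\subsection*{\normalsize PRELIMINARIES}
Expanding the definition of $\phi$ gives the three-point identity
\begin{equation}\label{three}
\phi(p,x)=\phi(p,u)+\phi(u,x)+2\ip{p-u}{Ju-Jx}\qquad(p,u,x\in E).
\end{equation}
Suppose that $Jw=\sum_kt_kJa_k$, a finite sum with $\sum_kt_k=1$. Take $u=w$ and $x=a_k$ in \eqref{three}, multiply by $t_k$ and add. The last terms cancel, which leaves
\begin{equation}\label{mean}
\phi(p,w)+\sum_kt_k\,\phi(w,a_k)=\sum_kt_k\,\phi(p,a_k).
\end{equation}

On a nonempty closed convex set $K$, the continuous, coercive and strictly convex function $\phi(\cdot,x)$ has a unique minimizer $u=\Pi_Kx$, the \emph{generalized projection} of $x$. The derivative of this function at $u$ is $2(Ju-Jx)$. Hence, for $y\in K$,
\begin{equation}\label{proj}
\ip{y-u}{Ju-Jx}\ge0,\qquad\text{that is,}\qquad \phi(y,u)+\phi(u,x)\le\phi(y,x).
\end{equation}

The space $E$ is \emph{$2$-uniformly convex} if its modulus of convexity at $\epsilon$ is at least a fixed positive multiple of $\epsilon^2$. The constant $c>0$ attached to such a space in \cite[(10)]{source} is one for which
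\begin{equation}\label{c}
\|x-y\|\le\frac{2}{c^2}\|Jx-Jy\|\qquad(x,y\in E);
\end{equation}
see \cite{xu}. We use $2$-uniform convexity only through \eqref{c}.

\begin{lem}\label{quad}
If \eqref{c} holds, then $\phi(u,x)\ge\frac{c^2}{4}\|u-x\|^2$ for all $u,x\in E$.
\end{lem}

\begin{proof}
Put $h=u-x$ and define $s$ by $Js=Jx+\frac{c^2}{4}Jh$. Then $\|s-x\|\le\frac12\|h\|$ by \eqref{c}, and \eqref{three} gives
\[
\phi(u,x)\ge2\ip{u-s}{Js-Jx}=\tfrac{c^2}{2}\bigl(\|h\|^2-\ip{s-x}{Jh}\bigr)\ge\tfrac{c^2}{4}\|h\|^2.\qedhere
\]
\end{proof}

In the next two lemmas $f$ satisfies (A1)--(A4), $C\subset D\subset E$, and $B:D\to E^*$ is continuous and monotone. Every gradient or equilibrium step of the algorithm leads from a point $x\in E$ to a point $u\in C$ such that
\begin{equation}\label{step}
f(u,y)+\ip{y-u}{B\xi}+\frac1r\ip{y-u}{Ju-Jx}\ge0\qquad\text{for all }y\in C,
\end{equation}
where $r>0$ and $\xi\in D$.

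\begin{lem}\label{descent}
Assume \eqref{step}, and let $p\in GEP(f,B)$.
\begin{itemize}
\item[(a)] If $\xi=u$, then $\phi(p,u)\le\phi(p,x)$.
\item[(b)] If $\xi=x$, $B$ is $\gamma$-inverse strongly monotone and \eqref{c} holds, then
$\phi(p,u)+\bigl(1-\frac{2r}{c^2\gamma}\bigr)\phi(u,x)\le\phi(p,x)$.
\end{itemize}
\end{lem}

\begin{proof}
Add \eqref{step} with $y=p$ to $f(p,u)+\ip{u-p}{Bp}\ge0$. By (A2) and \eqref{three},
\[
\phi(p,x)-\phi(p,u)-\phi(u,x)=2\ip{p-u}{Ju-Jx}\ge2r\ip{u-p}{B\xi-Bp}.
\]
In case (a) the right side is nonnegative. In case (b) put $t=\|Bx-Bp\|$. Completing the square and using Lemma \ref{quad},
\[
\ip{u-p}{Bx-Bp}\ge\gamma t^2-t\|u-x\|\ge-\frac{\|u-x\|^2}{4\gamma}\ge-\frac{\phi(u,x)}{c^2\gamma}.\qedhere
\]
\end{proof}

\begin{lem}\label{limit}
Let $(x_n,u_n,\xi_n,r_n)$ satisfy \eqref{step} for each $n$, with $\inf_n r_n>0$. If $x_n$, $u_n$ and $\xi_n$ all converge strongly to $x^*$, then $x^*\in GEP(f,B)$.
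\end{lem}

\begin{proof}
We have $x^*\in C$ and $g_n:=B\xi_n+(Ju_n-Jx_n)/r_n\to Bx^*$. By (A2) and \eqref{step}, $f(y,u_n)\le\ip{y-u_n}{g_n}$. So (A4) gives $f(y,x^*)\le\ip{y-x^*}{Bx^*}$ for every $y\in C$. Apply this to $y_t=ty+(1-t)x^*$, where $0<t<1$. By (A1) and (A4),
\[
0=f(y_t,y_t)\le tf(y_t,y)+(1-t)f(y_t,x^*)\le t\bigl[f(y_t,y)+(1-t)\ip{y-x^*}{Bx^*}\bigr].
\]
Divide by $t$, let $t\downarrow0$ and use (A3).
\end{proof}

We also quote the classical existence theorem of Blum and Oettli \cite{bo}, in the form recorded in \cite{tz}. It serves only to show that the equilibrium steps can be carried out, and plays no part in the convergence argument.

\begin{lem}[\cite{bo,tz}]\label{exist}
If $g:C\times C\to\R$ satisfies \textup{(A1)--(A4)}, $r>0$ and $x\in E$, then some $u\in C$ satisfies $g(u,y)+\frac1r\ip{y-u}{Ju-Jx}\ge0$ for all $y\in C$.
\end{lem}

This $u$ is unique, since testing two solutions $u,u'$ against each other gives $\ip{u-u'}{Ju-Ju'}\le0$.

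\subsection*{\normalsize RESULTS}
We work under the following \emph{standing hypotheses}.
\begin{itemize}
\item $E$ is $2$-uniformly convex, with constant $c$, and uniformly smooth, and $C\subset D\subset E$.
\item For $1\le k\le q$, $f_k:C\times C\to\R$ satisfies (A1)--(A4) and $B_k:D\to E^*$ is continuous and monotone.
\item $T_1,\dots,T_d:C\to C$ are continuous and relatively nonexpansive.
\item For $1\le i\le m$, $A_i:C\to E^*$ is $\gamma_i$-inverse strongly monotone, and $\gamma=\min_i\gamma_i$.
\item $\alpha_n\in(0,1)$ with $\liminf_n\alpha_n(1-\alpha_n)>0$; $\beta_k>0$ with $\sum_k\beta_k=1$; $\inf_nr_n>0$; and $0<a\le\lambda_n\le b<c^2\gamma/2$.
\end{itemize}
The setting of \cite[Theorem 1]{source} is the case $D=C$, $q=2$. The sequences $\{A_n\}$ and $\{T_n\}$ are continued with periods $m$ and $d$. (We read the period $m$ printed for $T_n$ in \cite{source} as a misprint.) Put
\[
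F=\bigcap_{j=1}^dF(T_j)\ \cap\ \bigcap_{i=1}^mVI(A_i,C)\ \cap\ \bigcap_{k=1}^qGEP(f_k,B_k).
\]
Starting from any $x_0\in C_0=C$, consider the iteration
\begin{equation}\label{alg}
\left\{
\begin{aligned}
&z_n=\Pi_CJ^{-1}(Jx_n-\lambda_nA_{n+1}x_n),\\
&y_n=J^{-1}\bigl(\alpha_nJx_n+(1-\alpha_n)JT_{n+1}z_n\bigr),\\
&u_{k,n}\in C\ \ (1\le k\le q)\ \text{ such that, for all }y\in C,\\
&\qquad f_k(u_{k,n},y)+\ip{y-u_{k,n}}{B_k\xi_{k,n}}+\tfrac1{r_n}\ip{y-u_{k,n}}{Ju_{k,n}-Jy_n}\ge0,\\
&w_n=J^{-1}\bigl(\textstyle\sum_k\beta_kJu_{k,n}\bigr),\\
&C_{n+1}=\{z\in C_n:\phi(z,w_n)\le\phi(z,x_n)\},\\
&x_{n+1}=\Pi_{C_{n+1}}x_0 .
\end{aligned}\right.
\end{equation}
The printed algorithm \cite[(13)]{source} takes $\xi_{k,n}=y_n$. With this choice the theorem fails, however the parameters are chosen.

\begin{ex}\label{counter}
Let $E=C$ be the Euclidean plane and let $Q$ be the rotation through a right angle. Take $q=2$, $f_k=0$, $A_i=0$, $T_j=I$, and
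\[
B_1=\beta_2Q,\qquad B_2=-\beta_1Q.
\]
These linear mappings are monotone because $\ip{x}{Qx}=0$. All hypotheses of \cite[Theorem 1]{source} hold, and the common solution set is $\{0\}$. With $\xi_{k,n}=y_n$ we get $z_n=y_n=x_n$ and $u_{k,n}=x_n-r_nB_kx_n$. Since $\beta_1B_1+\beta_2B_2=0$, it follows that $w_n=x_n$ and $C_{n+1}=C_n$. Thus $x_n=x_0$ for all $n$, and if $x_0\ne0$ the limit is not a solution.
\end{ex}

The error lies in \cite[Lemmas 10 and 11]{source}, which attribute the properties of a resolvent to the step with $\xi_{k,n}=y_n$. They are used, from \cite[(14)]{source} onwards, to assert that
\begin{equation}\label{H}
\phi(p,u_{k,n})\le\phi(p,y_n)\qquad(p\in F,\ 1\le k\le q).
\end{equation}
In the example, however, $\|u_{1,n}\|^2=(1+r_n^2\beta_2^2)\|y_n\|^2$. Moreover, outside Hilbert space $y_n$ need not lie in $C$, so $B_ky_n$ may be undefined. We therefore treat the following two cases together.
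\begin{itemize}
\item[(I)] \emph{The corrected algorithm.} Here $\xi_{k,n}=u_{k,n}$, and nothing more is assumed.
\item[(II)] \emph{The printed algorithm.} Here $\xi_{k,n}=y_n$, and we assume that $y_n\in D$ and that \eqref{H} holds at each stage that the iteration reaches.
\end{itemize}

\begin{lem}\label{main}
Assume the standing hypotheses, $F\ne\emptyset$, and \textup{(I)} or \textup{(II)}. Then \eqref{alg} is well defined and $F\subset C_n$ for all $n$. Moreover, with $\theta=1-2b/(c^2\gamma)>0$, every $p\in F$ satisfies
\begin{equation}\label{key}
\begin{aligned}
\phi(p,x_n)-\phi(p,w_n)\ge{}&\alpha_n\phi(y_n,x_n)+(1-\alpha_n)\bigl[\theta\,\phi(z_n,x_n)+\phi(y_n,T_{n+1}z_n)\bigr]\\
&+\sum_k\beta_k\,\phi(w_n,u_{k,n}).
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
Suppose that $C_n$ is closed and convex, that it contains $F$, and that $x_n=\Pi_{C_n}x_0$. This is so for $n=0$. Then $z_n$ and $y_n$ are defined. Lemma \ref{exist} yields $u_{k,n}$ when applied to $g(u,y)=f_k(u,y)+\ip{y-u}{Bu}$, where $B=B_k$ in case (I) and $B$ is the constant mapping with value $B_ky_n$ in case (II). This $g$ satisfies (A1)--(A4) because $B$ is continuous and monotone.

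Let $p\in F$. Inequality \eqref{H} holds in case (I) by Lemma \ref{descent}(a), and in case (II) by assumption. By \eqref{proj},
\begin{equation}\label{grad}
\ip{y-z_n}{A_{n+1}x_n}+\tfrac1{\lambda_n}\ip{y-z_n}{Jz_n-Jx_n}\ge0\qquad(y\in C),
\end{equation}
which is \eqref{step} with $f=0$ and $\xi=x=x_n$. We now have
\begin{align*}
\phi(p,z_n)+\theta\,\phi(z_n,x_n)&\le\phi(p,x_n),\\
\phi(p,y_n)+\alpha_n\phi(y_n,x_n)+(1-\alpha_n)\phi(y_n,T_{n+1}z_n)&\le\alpha_n\phi(p,x_n)+(1-\alpha_n)\phi(p,z_n),\\
\phi(p,w_n)+\textstyle\sum_k\beta_k\,\phi(w_n,u_{k,n})&\le\phi(p,y_n).
\end{align*}
The first line follows from Lemma \ref{descent}(b), the second from \eqref{mean} and \eqref{rel}, and the third from \eqref{mean} and \eqref{H}. Multiply the first by $1-\alpha_n$ and add all three to obtain \eqref{key}.

In particular $F\subset C_{n+1}$. The function $z\mapsto\phi(z,w_n)-\phi(z,x_n)$ is continuous and affine, so $C_{n+1}$ is closed and convex. Hence $x_{n+1}$ is defined, and the induction continues.
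\end{proof}

\begin{theo}\label{thm}
Assume the standing hypotheses, $F\ne\emptyset$, and \textup{(I)} or \textup{(II)}. Then the sequence $\{x_n\}$ of \eqref{alg} converges strongly to $\Pi_Fx_0$, the unique minimizer of $\phi(\cdot,x_0)$ on $F$. If each $A_i$ has a zero, as is assumed in \textup{\cite[Theorem 1]{source}}, then
\[
F=\bigcap_{j=1}^dF(T_j)\ \cap\ \bigcap_{i=1}^mA_i^{-1}(0)\ \cap\ \bigcap_{k=1}^qGEP(f_k,B_k).
\]
\end{theo}

\begin{proof}
Fix $p\in F$. Since $x_n=\Pi_{C_n}x_0$, \eqref{proj} gives
\begin{equation}\label{nest}
\phi(z,x_n)\le\phi(z,x_0)-\phi(x_n,x_0)\qquad(z\in C_n).
\end{equation}
The choice $z=p$ shows that $\{\phi(x_n,x_0)\}$ is bounded. The choice $z=x_l$, $l\ge n$, shows that this sequence is nondecreasing, hence convergent, and then that $\sup_{l\ge n}\phi(x_l,x_n)\to0$. By Lemma \ref{quad}, $\{x_n\}$ is Cauchy. Its limit $x^*$ lies in every $C_n$. Therefore $\phi(x^*,w_n)\le\phi(x^*,x_n)\to0$, and $w_n\to x^*$ too.

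By continuity of $\phi$, the left side of \eqref{key} tends to $0$. The coefficients on the right are bounded away from $0$, so each value of $\phi$ there tends to $0$. Lemma \ref{quad} now shows that
\[
y_n,\quad z_n,\quad T_{n+1}z_n,\quad u_{1,n},\ \dots,\ u_{q,n}\qquad\text{all converge to }x^*.
\]
Along the indices with $T_{n+1}=T_j$, continuity gives $T_jx^*=x^*$. Along the indices with $A_{n+1}=A_i$, Lemma \ref{limit} applied to \eqref{grad} gives $x^*\in VI(A_i,C)$. The same lemma, applied to the step from $y_n$ to $u_{k,n}$, gives $x^*\in GEP(f_k,B_k)$. Thus $x^*\in F$.

Letting $n\to\infty$ in \eqref{nest} gives $\phi(z,x^*)+\phi(x^*,x_0)\le\phi(z,x_0)$ for all $z\in F$. So $x^*$ is the unique minimizer of $\phi(\cdot,x_0)$ on $F$.

For the last assertion, clearly $A_i^{-1}(0)\subset VI(A_i,C)$. Conversely, if $A_iv=0$ and $x\in VI(A_i,C)$, then $\gamma\|A_ix\|^2\le\ip{x-v}{A_ix}\le0$.
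\end{proof}

Without the gradient step, $2$-uniform convexity can be dropped. This gives the corrected form of \cite[Theorem 2]{source}.

\begin{theo}\label{thm2}
Omit the mappings $A_i$ and the numbers $\lambda_n$, and put $z_n=x_n$ in \eqref{alg}. Then Theorem \ref{thm} holds in every uniformly convex and uniformly smooth real Banach space.
\end{theo}

\begin{proof}
The first of the three inequalities added in the proof of Lemma \ref{main} is now trivial, with $\theta=1$. So Lemma \ref{quad} is needed only to pass from $\phi(a_n,b_n)\to0$ to $\|a_n-b_n\|\to0$. In a smooth and uniformly convex space this implication holds whenever one of the two sequences is bounded \cite[Proposition 2]{kt}. The sequence $\{x_n\}$ is bounded because $\{\phi(x_n,x_0)\}$ is. Applying the implication to $x_{l_n}$ and $x_n$, for arbitrary $l_n\ge n$, shows that it is Cauchy. In every later application one of the two sequences is already known to converge.
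\end{proof}

The assumption in case (II) can be guaranteed by a condition on the data.

\begin{cor}\label{explicit}
Assume the standing hypotheses and $F\ne\emptyset$. Suppose that $D=E$ or that $E$ is a Hilbert space. If every $B_k$ is $\delta$-inverse strongly monotone and $r_n\le c^2\delta/2$ for all $n$, then the printed algorithm, with $\xi_{k,n}=y_n$, is well defined and converges strongly to $\Pi_Fx_0$.
\end{cor}

\begin{proof}
In a Hilbert space $y_n$ is a convex combination of points of $C$, so $y_n\in D$ in both situations. Lemma \ref{descent}(b) gives \eqref{H}, and Theorem \ref{thm} applies.
\end{proof}

\subsection*{\normalsize CONCLUSION}
Theorem 1 of \cite{source} is false as printed, and it holds under its original hypotheses once $B_ky_n$ is replaced by $B_ku_{k,n}$. Theorem \ref{thm} proves this. It also contains the corrected forms of \cite[Theorems 3 and 4]{source}, without the restriction \eqref{extra} used there to reach variational inequalities.

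The convergence proof rests on the single estimate \eqref{key}, and it does without several tools of the earlier arguments. The exact identity \eqref{mean} replaces the uniform convexity estimates for averages in \cite[Lemma 2]{source}, \cite[Lemma 5.4]{akk} and \cite[Lemma 4.4]{uba}. Reading the gradient step as a case of \eqref{step} removes Alber's function $V$ and the separate estimates for $A_ix_n$ used in \cite{source,ah}, and also the appeal to maximal monotonicity in \cite{ah}. We need neither the firm nonexpansiveness of resolvents, nor the closedness and convexity of the individual solution sets, nor Mosco convergence as in \cite{kimtak}, nor a general convergence theorem for sequences of mappings as in \cite{akt}.

\subsection*{\normalsize DECLARATION AND ACKNOWLEDGMENT}
The algorithm, apart from the correction, is that of \cite{source}, and the individual tools used here are known. Identity \eqref{three} is the three-point identity for Bregman distances \cite{ct}, and \eqref{mean} is a dual form of the decomposition of a mean Bregman distance about its centroid; see \cite{bmdg}. Lemma \ref{quad} is an instance of the duality between Lipschitz gradients and strong convexity. Lemma \ref{descent} joins the usual resolvent and forward--backward estimates; compare \cite{tz,kn,nakajo}. Lemma \ref{limit} is Minty's argument, as in \cite{bo,tz}. Absorbing $B$ into the bifunction is a standard device, and so is the Cauchy argument after \eqref{nest}, which also appears in \cite{source}. A rotation is the classical example of the failure of explicit steps for monotone mappings. The contribution of this paper is the counterexample to the printed theorem and the reduction of the proof of the corrected theorem to \eqref{key}.

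\end{document}
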